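# Finding the M most probable configurations when conditioning is intractable: a dichotomy for binary variables

Claude

*Autonomous unpublished manuscript*

Nilsson (1998) found the $M$ most probable configurations of a junction tree by splitting the configuration space into subsets and maximizing over each of them. We consider networks of arbitrary structure, with potentials drawn from a fixed family of bounded arity, and classify all such families on binary variables. Either the $M$ most probable configurations can be found in time polynomial in $M$ and the size of the model, or it is NP-hard to find three of them. The hardness half follows from a theorem of Fulla, Uppman and Živný. The polynomial half needs a new algorithm, since it includes families for which fixing one variable makes maximization NP-hard. The algorithm also covers the ferromagnetic Potts model with any fixed number of states, in the absence of evidence. It rests on an extension of Karger's cut-counting theorem to every rank. Under the exponential time hypothesis, the exponent of $M$ cannot be bounded over the tractable families.

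*Keywords:* Cut counting, dichotomy, graphical model, most probable explanation, partitioning, Potts model, random contraction, ranked enumeration, valued constraint satisfaction

## 1. Introduction

A graphical model describes a joint probability function as a product of small potentials. Its $M$ most probable configurations show both the best explanation that the model offers and the competitors of that explanation. We ask for which potentials they can be computed in time polynomial in $M$ and the size of the model, when no restriction is placed on the network.

Dawid (1992) computed the most probable configuration in a junction tree by local propagation. Nilsson (1998) went on to the first $M$, using a partitioning scheme of the kind introduced by Lawler (1972). He asked two things of a partitioning: it should have few subsets, and the maximum over each should be easy to obtain. The methods of Vazirani and Yannakakis (1992) for cuts, Yanover and Weiss (2004) for networks with loops, and Eppstein and Kurz (2017) for bounded treewidth likewise depend on optimizing after some variables have been fixed.

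Cohen *et al.* (2006) determined the families of potentials on binary variables for which such conditional optimization is tractable. Creignou *et al.* (2011) classified ordered enumeration in the special case of hard constraints, with solutions ordered by their number of ones.

The closest earlier work is that of Fulla *et al.* (2018), who classified the problem of finding the best *non-constant* configuration of binary variables. They discovered a tractable class, called EDS, in which conditioning may be NP-hard. They approximate the objective by a cut function plus a superadditive function, and list the polynomially many solutions within a constant factor of the best non-constant one. Their count generalizes the theorem of Karger (1993) that a connected graph on $n$ vertices has $O(n^{2\alpha})$ cuts within a factor $\alpha$ of the minimum. These bounds, and the sharper ones of Gupta *et al.* (2022) and Cong and Xu (2026), measure cuts against a minimum. They give no polynomial bound at the $M$th configuration, whose value can be arbitrarily many times the minimum.

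In this paper we prove a bound that holds at every rank. If $N(t)$ counts the subsets of an $m$-element set on which a cut function plus a non-negative superadditive function is at most $t$, then

$$N(\alpha t)\le \bigl(4m\,N(t)\bigr)^{40\alpha}\qquad (t>0,\ \alpha\ge1).$$

Consequently the first $M$ configurations of such a model can be found exactly even though the subsets of the partitioning are optimized only approximately. Together with the earlier results, this classifies every family of bounded arity on binary variables: either the problem is polynomial, or it is NP-hard for $M=3$. For more than two states we obtain a sufficient condition only. It covers Potts models without evidence, and yields the $M$ lightest $q$-way cuts of a graph for fixed $q$.

Section 2 introduces the models and approximates them by simpler ones. Section 3 proves the counting theorem, and Section 4 gives the algorithm. Section 5 contains the classification and a conditional lower bound on the exponent of $M$. Section 6 treats multiway cuts and evidence.

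## 2. Basic structure

### 2.1. *Energies and families*

Let $U$ index $n$ variables with states in $D=\{0,\dots,q-1\}$, where $q\ge2$ is fixed. We write the probability function as $f\propto e^{-E}$, with *energy*

$$E(x)=\sum_i c_i\,\gamma_i(x_{A_i}). \tag{1}$$

Here $A_i$ is a tuple of variables, possibly with repetitions, and $c_i\ge0$ is rational. The *cost function* $\gamma_i$ is given by a table with entries in $\mathbb Q\cup\{\infty\}$, not all infinite. We put $0\cdot\infty=\infty$.

A *family* $\Gamma$ is a finite or infinite set of cost functions of bounded arity. A *model over* $\Gamma$ is an energy (1) with every $\gamma_i\in\Gamma$, and $\|E\|$ is the length of its description.

To find the $M$ most probable configurations is to list, in order, $M$ distinct configurations of smallest finite energy. Ties are broken arbitrarily. If fewer than $M$ configurations have finite energy, all of these are listed.

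**Example 1.** In the *fault model*, each variable is normal (0) or faulty (1). There are three cost functions:

- $x$, which makes a fault improbable;
- $|x-y|$, which makes two components tend to fail together;
- $xy$, which makes two faults tend to exclude each other.

One observed fault makes maximization NP-hard. Given a graph $G$ on $\nu$ vertices, add a variable $z$ and put

$$E=\sum_v|z-x_v|+2\sum_{uv\in G}x_ux_v .$$

The minimum subject to $z=1$ is $\nu$ minus the independence number of $G$. □

### 2.2. *Regular families*

We call state 0 *normal*. For two configurations $x$ and $y$, define $x\setminus y$ by

$$(x\setminus y)_u=\begin{cases}x_u&\text{if }x_u\ne y_u\\0&\text{otherwise.}\end{cases}$$

Let $\rho\ge1$. A cost function $\gamma$ is *$\rho$-regular* if $\gamma(0,\dots,0)$ is finite and, after this constant has been subtracted from $\gamma$,

$$\gamma(x\setminus y)\le\rho\,\{\gamma(x)+\gamma(y)\}\qquad\text{for all }x,y. \tag{2}$$

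We always subtract the constant. Taking $y=x$ then gives $\gamma\ge0$. A family is *regular* if a single $\rho$ serves for all its members. For $q=2$ this is the EDS property of Fulla *et al.* (2018, Definition 18).

For a finite family the condition is qualitative. It holds exactly when, for each $\gamma$, both the set of minimizers and the set $\{\gamma<\infty\}$ are closed under $\setminus$. Necessity is immediate from (2). For sufficiency, note that $x\setminus x$ is the normal configuration, which is therefore a minimizer. We can then take $\rho$ to be at least every ratio of two positive finite values of the same cost function.

**Example 2.** The fault model is regular. So is every finite family formed from the following:

- finite cost functions whose only minimizer is the normal configuration;
- finite cost functions that are minimized exactly when all their arguments agree;
- hard or soft prohibitions of a given combination of abnormal states.

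The second kind includes the Potts cost, which is 1 if $x\neq y$ and 0 otherwise. For $q\ge3$, maximizing a Potts model with three variables fixed is NP-hard (Dahlhaus *et al.*, 1994). □

### 2.3. *Reference energies*

Let $W$ be a set of $m\ge1$ elements with symmetric edge weights $w_{ij}\in[0,\infty]$. For disjoint $X,Y\subseteq W$, write $w(X,Y)$ for the total weight between them. A function $s$ from subsets of $W$ to $[0,\infty]$ is *superadditive* if $s(\emptyset)=0$ and $s(X\cup Y)\ge s(X)+s(Y)$ for disjoint $X$ and $Y$. Such a function is increasing.

A *reference energy* is a function

$$g(X)=w(X,W\setminus X)+s(X)$$

with $s$ superadditive. It has *order* $k$ if it is given in the form $s(X)=\sum_{H\subseteq X}u_H$, where $u_H\in[0,\infty]$ and $H$ ranges over sets with $1\le|H|\le k$.

For a model on $U$ we take $W=U\times(D\setminus\{0\})$, and represent $x$ by its *code* $\{(u,x_u):x_u\ne0\}$. The code of $x\setminus y$ is the set difference of the two codes. We regard $E$ as a function on subsets of $W$, equal to $\infty$ on sets that are not codes.

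The next lemma is a version for $q$ states of the approximation used by Fulla *et al.* (2018).

**Lemma 1.** Let $\Gamma$ be $\rho$-regular with arity at most $r$. Put $k=r(q-1)$ and $\lambda=2^{k+1}(2\rho)^{3k}$. From a model $E$ over $\Gamma$ we can compute, in polynomial time, a reference energy $g$ of order $k$ with $g\le E\le\lambda g$.

**Proof.** Add a zero unary term for each variable, so that every variable occurs in some term. A term with variable set $A$ defines a function $\phi$ on the subsets of $B=A\times(D\setminus\{0\})$, infinite on those that are not codes. We have $|B|\le k$ and $\phi(\emptyset)=0$, and (2) gives

$$\phi(X\setminus Y)\le\rho\,\{\phi(X)+\phi(Y)\}. \tag{3}$$

Let $g_\phi$ be the reference energy on $B$ with coefficients

$$w_{ij}=\min\{\phi(Z):Z\text{ contains exactly one of }i,j\},\qquad u_H=\min\{\phi(Z):Z\supseteq H\}.$$

At most $2^{k+1}$ coefficients contribute to $g_\phi(X)$, and each is at most $\phi(X)$. Hence $g_\phi\le2^{k+1}\phi$.

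Conversely, let $X\neq\emptyset$ and $\mu=g_\phi(X)<\infty$. Choose $Y\supseteq X$ with $\phi(Y)\le\mu$. For $i\in X$ and $j\in Y\setminus X$, choose a set $Z_{ij}$ with $\phi(Z_{ij})\le\mu$ that contains exactly one of $i$ and $j$.

Fix $j$ and start from $P=Y$. For each $i\in X$ in turn, replace $P$ by $P\setminus Z_{ij}$ if $j\notin Z_{ij}$, and by $P\setminus(P\setminus Z_{ij})$ otherwise. The resulting set $P_j$ contains $j$ and is disjoint from $X$. By (3), each set difference multiplies our upper bound on $\phi$ by at most $2\rho$. Thus $\phi(P_j)\le(2\rho)^{2k}\mu$.

Removing the sets $P_j$ from $Y$ one at a time leaves $X$. Therefore $\phi(X)\le(2\rho)^{3k}\mu$. The function $g(X)=2^{-k-1}\sum_\phi g_\phi(X\cap B)$, summed over all terms, has the required properties. □

## 3. The number of configurations of low energy

The following theorem says that multiplying an energy threshold by a constant increases the number of sets below it only polynomially.

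**Theorem 1.** Let $g$ be a reference energy on $m$ elements, and let $N(t)$ be the number of sets $X$ with $g(X)\le t$. For all $t>0$ and $\alpha\ge1$,

$$N(\alpha t)\le\bigl(4m\,N(t)\bigr)^{40\alpha}.$$

If $t$ lies just below the least value of $g$ on non-empty proper subsets, then $N(t)\le2$. We recover bounds of the form $m^{O(\alpha)}$, as in Karger (1993) and Fulla *et al.* (2018), with a larger constant. The example $g(X)=|X|$ shows that the exponent must grow linearly in $\alpha$.

It matters that the cuts are undirected. For the submodular energy $2z+2\sum_v x_v(1-z)$ on $m$ binary variables, $N(1)=1$ but $N(2)\ge2^{m-1}$.

The proof uses Karger's random contraction, run in continuous time as in Gupta *et al.* (2022). We do not wait for contraction to reduce a given set to a few clusters. Instead we show that its many small clusters assemble into a few sets of low energy, which have already been counted in $N(t)$.

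**Proof.** Contracting the edges of infinite weight preserves $N$ and the form of $g$, and does not increase $m$. So we assume that all edge weights are finite. By scaling we take $t=4$. Put

$$a=4\alpha,\qquad N=N(4),\qquad L=\ln(4mN),\qquad \mathcal G=\{Y:g(Y)\le4\}.$$

Note that $\emptyset\in\mathcal G$.

Let each edge ring at an independent exponential time, with rate equal to its weight. The *clusters* at a given time are the connected components formed by the edges that have rung. At most $2m-1$ sets are ever clusters.

Call a set *described* if it is a union of at most $2a+1$ sets, each of which belongs to $\mathcal G$ or is a cluster at some time. For every outcome of the process, at most $(4mN)^{2a+1}$ sets are described. We shall prove that

$$\Pr(X\text{ is described})\ge\tfrac38\,e^{-7aL}\qquad\text{whenever }g(X)\le a. \tag{4}$$

Summing (4) over $X$ gives

$$N(a)\le\tfrac83(4mN)^{9a+1}\le(4mN)^{10a},$$

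which is the theorem.

Fix $X$ with $g(X)\le a$. For $Y\subseteq X$, write $g(Y)=b(Y)+h(Y)$, where

$$b(Y)=w(Y,X\setminus Y),\qquad h(Y)=w(Y,W\setminus X)+s(Y).$$

The function $b$ is subadditive. The function $h$ is superadditive, and $h(X)=g(X)\le a$.

For now, consider only the edges with both ends in $X$, and call the clusters that they form in $X$ *inner*. An inner cluster $C$ is *light* if $b(C)\le1$, and *heavy* otherwise.

*A good event.* Let $\mathcal E$ be the event that, for every $Y\in\mathcal G$ with $Y\subseteq X$ and $b(Y)>1$, some edge between $Y$ and $X\setminus Y$ has rung by time $L$. Its complement has probability at most $Ne^{-L}\le1/4$. On $\mathcal E$, the following holds at every time from $L$ onwards:

$$\text{if }Y\text{ is a union of inner clusters and }g(Y)\le4,\text{ then }b(Y)\le1. \tag{5}$$

*The light clusters.* Suppose that $\mathcal E$ occurs, and fix any time not earlier than $L$. Go through the light clusters in some order, adding them to a group as long as the union of the group has $h\le2$. When a cluster would take $h$ above 2, set that cluster aside, close the group, and begin an empty one.

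The union of a closed group and its rejected cluster has $h>2$, and these unions are disjoint. By superadditivity, there are at most $a/2$ rejected clusters and at most $a/2+1$ groups.

We claim that every union $Y$ of clusters from a single group has $b(Y)\le1$. This is true of the empty union. Adding one light cluster to a union with $b\le1$ gives a set with $b\le2$ and $h\le2$. That set has $g\le4$, so (5) gives $b\le1$ again. The claim follows by induction.

All these unions therefore belong to $\mathcal G$. In particular, the union of a whole group is in $\mathcal G$, and a group has at most $\log_2N$ members. The total number of light clusters is at most

$$\ell=(a/2+1)\log_2N+a/2 .$$

*The heavy clusters.* Let $T$ be the first time, not earlier than $L$, at which there are fewer than $a$ heavy clusters. Condition on any history up to time $L$ for which $\mathcal E$ occurs.

Suppose that there are $j$ inner clusters at some time in $[L,T)$. At least $\max\{a,j-\ell\}$ of them are heavy. Mergers occur at rate $\frac12\sum_Cb(C)$, and this is at least $\frac12\max\{a,j-\ell\}$. Each merger decreases $j$ by one. Since $a\ge4$, the conditional expectation of $T-L$ is at most

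$$\sum_{j=1}^m\frac2{\max\{a,j-\ell\}}\le\frac{2(\ell+a)}a+2\ln m\le3+\tfrac32\log_2N+2\ln m\le3L .$$

By Markov's inequality, $T\le7L$ with conditional probability at least $1/2$. Hence, with probability at least $3/8$, both $\mathcal E$ and $T\le7L$ occur.

In that case, at time $T$, the set $X$ is the union of:

- at most $a/2+1$ members of $\mathcal G$;
- at most $a/2$ rejected clusters;
- fewer than $a$ heavy clusters.

Finally, the edges leaving $X$ have total weight at most $a$, and their times are independent of everything used so far. With probability at least $e^{-7aL}$, none of them rings by time $7L$. The inner clusters at time $T$ are then clusters of the whole process, so $X$ is described. This proves (4). □

## 4. The M most probable configurations

Let $g$ be a reference energy of order $k$ with rational or infinite coefficients. Let $E$ be any function on the subsets of $W$ that we can evaluate and that satisfies $g\le E\le\lambda g$.

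### 4.1. *Introduction to the algorithm*

We keep the partitioning of Lawler (1972) and Nilsson (1998), but accept an approximate minimizer of $g$ from each subset. Configurations then appear only in approximate order, a device also used by Kimelfeld and Sagiv (2006). We continue beyond the $M$th until no remaining subset can contain an improvement.

Listing the near-optimal solutions of a simpler objective is the approach of Armon and Zwick (2006) and Fulla *et al.* (2018) to finding one optimum. Theorem 1 makes it efficient at every rank.

Number the elements of $W$ as $1,\dots,m$. A *cell* consists of all sets with prescribed membership of the elements $1,\dots,j$, for some $j\ge0$.

### 4.2. *Approximate minimization over a cell*

We use a standard threshold rounding of a linear program.

**Lemma 2.** Given a cell, we can in polynomial time either certify that $g$ is infinite throughout it, or find a member whose value is finite and at most $k$ times the minimum of $g$ over the cell.

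**Proof.** Minimize

$$\sum_{i<j}w_{ij}|y_i-y_j|+\sum_Hu_H\max\Bigl\{0,\;1-\sum_{i\in H}(1-y_i)\Bigr\}$$

over $y\in[0,1]^W$, with the prescribed coordinates fixed at 0 or 1. A term with an infinite coefficient is replaced by the constraint that the expression it multiplies vanishes. This is a linear program, and on indicator vectors it agrees with $g$. If it is infeasible, $g$ is infinite throughout the cell.

Otherwise let $y$ be optimal. Choose $\theta$ uniformly from $(1-1/k,1)$ and put $X_\theta=\{i:y_i>\theta\}$. This set belongs to the cell. It separates $i$ from $j$ with probability at most $k|y_i-y_j|$. It contains $H$ with probability

$$\max\Bigl\{0,\;1-k\max_{i\in H}(1-y_i)\Bigr\}\le\max\Bigl\{0,\;1-\sum_{i\in H}(1-y_i)\Bigr\}.$$

Terms with infinite coefficients are thus incurred with probability zero, and the expectation of $g(X_\theta)$ is at most $k$ times the optimal value. There are at most $m+1$ different sets $X_\theta$, and we return the best. □

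We call the set returned the *candidate* of the cell. Cells without a candidate are discarded.

### 4.3. *The algorithm*

The algorithm maintains a list $\mathcal L$ of sets and a collection $\mathcal P$ of cells.

**Step 1.** Let $\mathcal L$ be empty. Let $\mathcal P$ consist of the cell of all sets, and compute its candidate.

**Step 2.** *Stopping test.*

- Let $\tau$ be the $M$th smallest value of $E$ in $\mathcal L$, with $\tau=\infty$ if $|\mathcal L|<M$.
- If $\mathcal P$ is empty, or every candidate has $g\ge k\tau$, output the best $M$ members of $\mathcal L$ in order (all of them if there are fewer) and stop.

**Step 3.** *Selection.* Choose a candidate $X$ with the least value of $g$, and add it to $\mathcal L$.

**Step 4.** *Partitioning.* Suppose that the cell of $X$ prescribes the elements $1,\dots,j$. Replace it by one cell for each $i=j+1,\dots,m$, consisting of the sets that agree with $X$ on $1,\dots,i-1$ and disagree with it on $i$.

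**Step 5.** Compute the candidates of the new cells, and return to Step 2.

A *round* is one pass through Steps 3–5. It solves at most $m$ linear programs and evaluates $E$ once.

**Theorem 2.** If $g$ has order $k$ and $g\le E\le\lambda g$, the algorithm finds the $M$ sets of smallest finite energy $E$ in at most $(4mM)^{80k\lambda}$ rounds.

Combining this with Lemma 1, for which $m=n(q-1)$, gives the main algorithmic result.

**Theorem 3.** For every regular family $\Gamma$ on a fixed number of states, the $M$ most probable configurations of a model over $\Gamma$ can be found deterministically in time polynomial in $\|E\|$ and $M$. The degree of the polynomial depends on $\Gamma$ but not on the network.

**Proof (Theorem 2).** At every visit to Step 2, each set of finite energy lies either in $\mathcal L$ or in exactly one cell of $\mathcal P$. Suppose that the algorithm stops while such a set $Y$ is in a cell with candidate $X$. Then

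$$E(Y)\ge g(Y)\ge g(X)/k\ge\tau .$$

The output is therefore correct.

If fewer than $M$ sets have finite energy, there are fewer than $M$ rounds. Otherwise let $t$ be the $M$th smallest value of $E$. We claim that every set selected in Step 3 has $g\le kt$.

If some $Y$ with $E(Y)\le t$ is not yet in $\mathcal L$, the candidate of its cell has $g\le kg(Y)\le kt$. If all such sets are in $\mathcal L$, then $\tau=t$, and the failure of the stopping test provides a candidate with $g<kt$. This proves the claim.

If $t=0$, all selected sets have energy zero, and the algorithm stops after $M$ rounds. If $t>0$, every set with $g\le t/(2\lambda)$ has $E<t$, so $N(t/(2\lambda))<M$. Theorem 1 with $\alpha=2k\lambda$ bounds the number of rounds by

$$N(kt)\le(4mM)^{80k\lambda}. \qquad\square$$

**Example 3.** The energy of a fault model is itself a reference energy of order 2. The algorithm stops once every candidate has at least twice the energy of the $M$th best configuration found. At no point does it solve the NP-hard problem of Example 1. □

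## 5. Complexity analysis

### 5.1. *The classification for binary variables*

Let $q=2$. A tuple $\langle h_1,\dots,h_p\rangle$ of $p$-ary Boolean operations, applied coordinatewise, is a *multimorphism* of $\Gamma$ if

$$\sum_{i=1}^p\gamma\bigl(h_i(x^1,\dots,x^p)\bigr)\le\sum_{i=1}^p\gamma(x^i)$$

for all $\gamma\in\Gamma$ and all arguments $x^1,\dots,x^p$. Write Mj for the majority of three bits and Mn for their sum modulo 2. We call $\Gamma$ *conditionable* if it has one of the multimorphisms

$$\langle\min,\min\rangle,\quad\langle\max,\max\rangle,\quad\langle\min,\max\rangle,\quad\langle\mathrm{Mn},\mathrm{Mn},\mathrm{Mn}\rangle,\quad\langle\mathrm{Mj},\mathrm{Mj},\mathrm{Mj}\rangle,\quad\langle\mathrm{Mj},\mathrm{Mj},\mathrm{Mn}\rangle.$$

The third of these is submodularity. We use two published results, with NP-hardness meant under polynomial-time Turing reductions.

**(A)** Minimizing a model over $\Gamma$ with arbitrary variables fixed takes polynomial time if $\Gamma$ is conditionable, and is NP-hard otherwise. This is Theorem 7.1 of Cohen *et al.* (2006), applied to $\Gamma$ together with the two constraints that fix a variable. For infinite families see Fulla *et al.* (2018, Remark 15).

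**(B)** Suppose that $\Gamma$ is not conditionable, and is not regular for either choice of normal state. Then minimizing a model over $\Gamma$ among non-constant configurations is NP-hard. If all costs are finite, "not conditionable" may be replaced by "not submodular". These are Theorems 19 and 21 of Fulla *et al.* (2018).

**Theorem 4.** Let $\Gamma$ be a family of bounded arity on binary variables.

1. If $\Gamma$ is conditionable, the $M$ most probable configurations can be found in time $M\|E\|^{O(1)}$.
2. If $\Gamma$ is not conditionable but is regular for one choice of normal state, they can be found in time polynomial in $\|E\|$ and $M$. Maximization with variables fixed is nevertheless NP-hard.
3. In every other case, finding the three most probable configurations is NP-hard.

Thus, unless P = NP, a family that permits the first three configurations to be found in polynomial time also permits the first $M$.

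**Proof.** In case 1, (A) lets us minimize exactly over every cell. Steps 3–5 with exact minimizers then produce one further configuration per round, in the correct order. This is Lawler's method.

Case 2 follows from Theorem 3 and (A).

For case 3, observe that only two configurations are constant. If any non-constant configuration has finite energy, the list of the three most probable contains one, and the first to appear is optimal among non-constant configurations. Now apply (B). □

Using the last part of (B) and the criterion of Section 2.2, we obtain a simple test for strictly positive potentials.

**Corollary 1.** Assume P ≠ NP, and let $\Gamma$ be a finite family of finite cost functions on binary variables. The $M$ most probable configurations can be found in polynomial time if and only if at least one of the following holds:

- all members of $\Gamma$ are submodular;
- for one choice of normal state, the set of minimizers of each member is closed under $\setminus$.

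The number three in Theorem 4 cannot be lowered. For the cost function $x_1+x_2+x_3+x_4 \bmod 2$, the two constant configurations are always optimal. Yet neither condition of Corollary 1 holds, and finding a third configuration is NP-hard.

### 5.2. *The dependence on M*

In case 1 the time is linear in $M$. We show that this does not extend to case 2, and that the exponent in Theorem 2 has the right order in $\lambda$.

We assume the exponential time hypothesis (ETH). It implies that, for some $\delta_0>0$, the independence number of a graph on $\nu$ vertices cannot be computed in time $O(2^{\delta_0\nu})$ (Impagliazzo *et al.*, 2001).

**Theorem 5.** Assume ETH. There is a constant $\delta>0$ such that, for each integer $\lambda\ge9$, some finite regular family on binary variables has both of these properties:

1. every model satisfies $g\le E\le\lambda g$ for an explicit reference energy $g$ of order 1;
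2. no algorithm finds the $M$ most probable configurations in time $\|E\|^{O(1)}M^{\delta\lambda}$.

In particular, for large $\lambda$ the configurations cannot be listed in order with polynomial time between consecutive outputs.

**Proof.** The family consists of the unary cost $u\mapsto u$ and

$$\psi(u,v)=u(1-v)+\lambda(1-u)v,\qquad\chi^{\pm}(z,u,v)=2\max\{z,u,v\}\pm uv .$$

All values are finite, and the sets of minimizers are closed under $\setminus$, so the family is regular. Property 1 follows from

$$|u-v|\le\psi\le\lambda|u-v|,\qquad\tfrac13(z+u+v)\le\chi^\pm\le3(z+u+v).$$

Let $G$ be a graph on $\nu\ge2$ vertices. Put $b=\lceil\log_2\nu\rceil$, $K=2^b$ and $p=\lceil\nu/b\rceil$, so that $p\le K$. Introduce a variable $z$ and $p$ chains of variables $y_{i,1},\dots,y_{i,K-1}$. With $y_{i,0}=z$, let

$$E_0=\sum_{i=1}^p\Bigl\{\sum_{j=1}^{K-1}\psi(y_{i,j-1},y_{i,j})+y_{i,K-1}\Bigr\}.$$

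This energy takes integer values.

If $z=0$, each maximal run of ones in a chain costs $\lambda+1$. There are fewer than $K^3$ possible runs. Hence at most

$$M_0=K^{3\lfloor p/(\lambda+1)\rfloor}$$

configurations have $z=0$ and $E_0\le p$.

If $z=1$, then $E_0\ge p$, with equality exactly when every chain is non-increasing. Such a chain is determined by its number $J\in\{0,\dots,K-1\}$ of ones. We use the $pb\ge\nu$ binary digits of these numbers to encode an arbitrary vector $\xi\in\{0,1\}^\nu$.

Each digit $d(J)$ is an affine function of its chain, since

$$d(J)=d(0)+\sum_{j=1}^{K-1}\{d(j)-d(j-1)\}\,y_{i,j}.$$

The function $-\sum_v\xi_v+2\sum_{uv\in G}\xi_u\xi_v$ has minimum equal to minus the independence number of $G$. On non-increasing chains it therefore equals a constant plus $\sum_l a_l\,y_ly'_l$. Here the $a_l$ are polynomially many integers, and $y_l,y'_l$ are chain variables, possibly equal. Put

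$$E=E_0+\varepsilon\sum_l|a_l|\,\chi^{\operatorname{sign}a_l}(z,y_l,y'_l),\qquad\varepsilon=\Bigl(1+3\sum_l|a_l|\Bigr)^{-1}.$$

The added sum lies in $[0,1)$. For $z=1$ it equals a constant plus $\varepsilon\sum_la_ly_ly'_l$. Thus any best configuration with $z=1$ has non-increasing chains, has energy less than $p+1$, and encodes a maximum independent set.

At most $M_0$ configurations with $z=0$ have energy less than $p+1$. So the $M_0+1$ most probable configurations include a best one with $z=1$.

The model has size polynomial in $\nu$, and $M_0\le2^{3(\nu+b)/(\lambda+1)}$. An algorithm of the kind excluded in property 2 would compute the independence number in time $\nu^{O(1)}2^{3\delta\nu}$. Taking $\delta=\delta_0/4$ gives a contradiction. □

## 6. Related problems

### 6.1. *Multiway cuts*

A *$q$-way cut* of a graph is a partition of its vertices into exactly $q$ non-empty parts. Its weight is the total weight of the edges joining different parts. Goldschmidt and Hochbaum (1994) found a lightest one in polynomial time for fixed $q$, and Vazirani and Yannakakis (1992) listed the 2-way cuts in order. We can do both at once.

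**Corollary 2.** For fixed $q$, the $M$ lightest $q$-way cuts of an undirected graph with non-negative rational weights can be found in time polynomial in $M$ and the size of the graph.

**Proof.** Let the graph have $n$ vertices. If $q^{n-q}<M$, exhaustive search suffices. Otherwise there are at least $M$ $q$-way cuts, and we let $t$ be the $M$th smallest weight. The case $t=0$ is recognized and solved by listing partitions of the connected components formed by the edges of positive weight. Suppose then that $t>0$.

Let $\mathcal C$ be the collection of vertex sets whose cut weight is at most $t/(2q)$. We claim that $|\mathcal C|\le2^qM$. This is clear if the members of $\mathcal C$ together divide the vertices into fewer than $q$ classes.

Otherwise, choose greedily at most $q-1$ members that produce at least $q$ classes. Together with any $Y\in\mathcal C$, they produce a partition of weight at most $t/2$. Merging classes on the same side of $Y$ reduces this to a $q$-way cut, of which $Y$ is a union of parts. Fewer than $M$ $q$-way cuts have weight at most $t/2$, and the claim follows.

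By Theorem 1 with $s=0$, at most $(4n2^qM)^{80q}$ vertex sets have cut weight at most $t$. A Potts configuration of energy at most $t$ is a $q$-tuple of such sets, so there are only polynomially many of these configurations.

Apply Theorem 3 to the Potts model, doubling the number of configurations requested until the output contains $M$ distinct $q$-way cuts. This happens within polynomial time. The lightest $M$ of them are correct, since every configuration outside the output has energy at least as large as those in it. □

### 6.2. *Evidence and larger state spaces*

Evidence that restricts a variable to a set of states containing the normal state is a regular cost function. It can therefore be added freely in Theorem 3. Arbitrary evidence cannot be added unless P = NP, as Example 1 shows. For binary variables, (A) implies that the conditionable families are the only ones that remain tractable under arbitrary evidence.

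For $q\ge3$, Theorem 3 gives a sufficient condition only, and we have not classified all families. Nor have we determined which individual families in case 2 of Theorem 4 admit a running time linear in $M$.
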